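# A Two-Moment Proof of the Asymptotic Learning Requirements for Gaussian Stealth Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a stealth attack built from a sample covariance matrix is a random variable. Sun, Esnaola, Tulino, and Poor used random matrix theory to obtain its limit when the training data are Gaussian, the spectrum of the system is held fixed, and the number of samples grows in proportion to the dimension. This paper gives an elementary proof of their theorem under the same assumptions. The moments of orders $1$ and $-1/2$ of a random determinant are computed exactly, and both are bounded through the minimum of one scalar function. Markov's and Jensen's inequalities then give almost sure convergence and convergence of the mean. No eigenvalue distribution, resolvent estimate, or concentration theorem is needed. A separate refinement gives the exact limiting variance in the same model, and with it a corrected form of their variance bounds.

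**Index Terms.** Data injection attack, stealth attack, sample covariance matrix, random determinant, ergodic performance.

## I. Introduction

Data injection attacks mislead the state estimator of a power system by altering its measurements [1]. The stealth attacks of [2] balance the information left to the operator against the risk of detection. They depend on the covariance matrix of the state variables, which an attacker has to estimate. The resulting loss is bounded for finite training sets in [3]. For Gaussian data and a fixed system spectrum, Sun, Esnaola, Tulino, and Poor give its limit in closed form [4, Theorem 6] and state bounds on its variance [4, Theorem 7].

The difficulty lies in the limit of a random log-determinant, which [4] imports from [5, Theorem 2.39]. That result rests on the limiting eigenvalue distribution of sample covariance matrices [6], [7], followed by an integration over the signal-to-noise ratio. A short Stieltjes transform proof of the eigenvalue law for isotropic data appears in [8]. For complex Gaussian matrices, Hachem *et al.* [9] simplify the analysis using integration by parts and the Poincaré inequality. They still derive an approximate equation for the resolvent, compare it with the exact equation, and integrate. Variational formulas for more general Wishart models are obtained in [10].

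The proof given here works with the determinant $D$ itself. A bound on $\mathbb E[D]$ prevents $\log D$ from being large, and a bound on $\mathbb E[D^{-1/2}]$ prevents it from being small. The two bounds agree to leading order. The fixed point equation of [4] enters only at the end, as the equation for the minimizer of a scalar function.

Both moment computations are classical. Expanding the expected determinant in principal minors is a standard way to bound ergodic capacity from above [11], [12]. In [13] and [14] the expected determinant is combined with concentration of the spectral measure. Writing a negative power of a determinant as a Gaussian integral is the first step of [15] and of replica calculations such as [16]. The contribution here is to pair the two moments so that they prove the limit by themselves; we are not aware of an earlier proof of this form. The argument uses the Gaussianity assumed in [4], and does not cover the non-Gaussian matrices allowed in [5].

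Section II recalls the model. Section III describes the learning scenario and proves the moment bounds, from which Section IV deduces the main theorem. Section V, which the main proof does not use, treats the variance. Section VI gives an example and Section VII concludes.

## II. System Model

### A. Linearized Measurements

The operator observes $Y^m=\mathbf HX^n+Z^m$, where $\mathbf H\in\mathbb R^{m\times n}$. The state $X^n\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{XX})$ and the noise $Z^m\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are independent, so the measurements have covariance $\boldsymbol\Sigma_{YY}=\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}+\sigma^2\mathbf I$. As in [4], the matrix $\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}$ has rank $n$. All logarithms are natural.

### B. Stealth Attacks

The attacker adds an independent vector with law $\mathcal N(\mathbf 0,\boldsymbol\Sigma_{AA})$, producing measurements $Y_A^m$. The data integrity cost $I(X^n;Y_A^m)+D(P_{Y_A^m}\|P_{Y^m})$ equals

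$$
\tfrac12\Big(\operatorname{tr}(\boldsymbol\Sigma_{YY}^{-1}\boldsymbol\Sigma_{AA})-\log\det(\boldsymbol\Sigma_{AA}+\sigma^2\mathbf I)+\log\det\boldsymbol\Sigma_{YY}\Big),\tag{1}
$$

and is minimized by $\boldsymbol\Sigma_{AA}=\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}$ [2].

## III. Learning Scenario for Stealth Attacks

### A. Setting

The attacker holds $k\ge2$ independent copies of $X^n$ and forms their sample covariance matrix $\mathbf S_{XX}$. Put $N=k-1$. Then $N\mathbf S_{XX}$ is Wishart with $N$ degrees of freedom and covariance $\boldsymbol\Sigma_{XX}$. Let $F$ denote the value of (1) at $\boldsymbol\Sigma_{AA}=\mathbf H\mathbf S_{XX}\mathbf H^{\mathsf T}$.

### B. Two Moments of a Random Determinant

Let $\mathbf Z$ be an $n\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ be deterministic and nonnegative. Define

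$$
D=\det(\mathbf I+\mathbf Z^{\mathsf T}\boldsymbol\Lambda\mathbf Z),\qquad h(t)=t-1-\log t\ \ge 0,
$$

$$
\Phi(t)=\log\det(\mathbf I+t\boldsymbol\Lambda)+Nh(t),\qquad \phi=\min_{t>0}\Phi(t).
$$

**Lemma 1.** *For all $n,N\ge1$,*

$$
\mathbb E[D]\le e\sqrt N\,e^{\phi},\qquad \mathbb E[D^{-1/2}]\le e\sqrt N\,e^{-(1-1/N)\phi/2}.\tag{2}
$$

*Proof.* Let $\mathbf Z_S$ consist of the rows of $\mathbf Z$ indexed by $S$. Expanding $D=\det(\mathbf I+\boldsymbol\Lambda\mathbf Z\mathbf Z^{\mathsf T})$ in principal minors gives

$$
D=\sum_{|S|\le N}\det(\mathbf Z_S\mathbf Z_S^{\mathsf T})\prod_{i\in S}\lambda_i.\tag{3}
$$

The Gram determinant of $j$ rows is the product of the squared distances from each row to the span of the preceding ones. Its mean is therefore $\frac NN\cdot\frac{N-1}N\cdots\frac{N-j+1}N=\frac{N!}{N^N}\frac{N^{N-j}}{(N-j)!}$. Writing $[t^r]$ for the coefficient of $t^r$, we obtain

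$$
\mathbb E[D]=\frac{N!}{N^N}\,[t^N]\big(e^{Nt}\det(\mathbf I+t\boldsymbol\Lambda)\big)=b_N\,[t^0]\,e^{\Phi(t)},\qquad b_N=\frac{N!\,e^N}{N^N}.\tag{4}
$$

The Laurent series $e^{\Phi(t)}$ has nonnegative coefficients, so its constant term is at most its value at any $t>0$. Since $b_N\le e\sqrt N$ by Stirling's bound, the first inequality follows.

Next, let $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_N)$ be independent of $\mathbf Z$, and average $\exp(-\frac12\mathbf x^{\mathsf T}\mathbf Z^{\mathsf T}\boldsymbol\Lambda\mathbf Z\mathbf x)$ in two ways. Averaging over $\mathbf x$ gives $D^{-1/2}$. Averaging over $\mathbf Z$ gives $\det(\mathbf I+U\boldsymbol\Lambda)^{-1/2}$ with $U=\|\mathbf x\|^2/N$, because $\mathbf Z\mathbf x\sim\mathcal N(\mathbf 0,U\mathbf I_n)$ given $\mathbf x$. The density of $U$ is $c_Ne^{-Nh(t)/2}/t$, where $c_N=(N/(2e))^{N/2}/\Gamma(N/2)$. Hence

$$
\mathbb E[D^{-1/2}]=c_N\int_0^\infty e^{-\Phi(t)/2}\,\frac{dt}t.\tag{5}
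$$

Since $\Phi\ge\phi$ and $\Phi\ge Nh$, we have $\Phi\ge(1-1/N)\phi+h$. So (5) is at most $(c_N/c_1)\,e^{-(1-1/N)\phi/2}$. Stirling's bound gives $c_N\le\sqrt{N/(4\pi)}$, and $c_1=(2\pi e)^{-1/2}$, so $c_N/c_1\le e\sqrt N$. ∎

## IV. Explicit Expression for the Asymptotic Ergodic Data Integrity

### A. Distribution of the Cost

Write $\sigma^{-2}\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}=\mathbf V\boldsymbol\Lambda\mathbf V^{\mathsf T}$, where $\mathbf V$ has $n$ orthonormal columns and $\boldsymbol\Lambda$ is positive and diagonal. This $\boldsymbol\Lambda$ is the matrix $\tilde{\boldsymbol\Lambda}$ of [4]. By the Wishart property, $\sigma^{-2}\mathbf H\mathbf S_{XX}\mathbf H^{\mathsf T}$ has the law of $\mathbf V\boldsymbol\Lambda^{1/2}\mathbf Z\mathbf Z^{\mathsf T}\boldsymbol\Lambda^{1/2}\mathbf V^{\mathsf T}$. Substitute this into (1), and use $\sigma^2\mathbf V^{\mathsf T}\boldsymbol\Sigma_{YY}^{-1}\mathbf V=(\mathbf I+\boldsymbol\Lambda)^{-1}$ and $\det(\mathbf I+\mathbf{BC})=\det(\mathbf I+\mathbf{CB})$. The result is

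$$
F\overset d=\tfrac12\big(F_a-F_b+\log\det(\mathbf I+\boldsymbol\Lambda)\big),\qquad F_a=\sum_{i=1}^na_i\|\mathbf z_i\|^2,\qquad F_b=\log D,\tag{6}
$$

where $\mathbf z_i$ is the $i$th row of $\mathbf Z$ and $a_i=\lambda_i/(1+\lambda_i)$.

### B. Asymptotic Regime

The regime is that of [4]. A positive diagonal matrix $\boldsymbol\Lambda_0$ of size $n_0$ is fixed, and

$$
\boldsymbol\Lambda=\boldsymbol\Lambda_0\otimes\mathbf I_l,\qquad n=ln_0\to\infty,\qquad \beta_n:=N/n\to\beta\in(0,\infty).\tag{7}
$$

No condition on $n/m$ is needed, since $m$ does not appear in (6). Let $T$ be a uniformly chosen diagonal entry of $\boldsymbol\Lambda_0$, and set

$$
\mathcal V(t)=\mathbb E[\log(1+tT)],\qquad \Theta=\mathbb E\Big[\frac T{1+T}\Big],\qquad \Delta_c=\mathcal V(1).
$$

### C. Asymptotic Ergodic Data Integrity

**Theorem 1** ([4, Theorem 6 and Proposition 1]). *In the Gaussian model above, assume (7). The equation*

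$$
\beta(1-\eta)=1-\mathbb E\Big[\frac1{1+\eta T}\Big]\tag{8}
$$

*has a unique positive solution $\eta$, which lies in $(0,1)$. Moreover, $F/n$ converges almost surely to*

$$
\bar F_\infty=\tfrac12(\Theta+\Delta_c)-\tfrac12\big(\mathcal V(\eta)-\beta\log\eta+\beta(\eta-1)\big),\tag{9}
$$

*and $\mathbb E[F]/n\to\bar F_\infty$.*

*Proof.* Let $\Psi=\mathcal V+\beta h$. The function $t\Psi'(t)=\mathbb E[tT/(1+tT)]+\beta(t-1)$ is strictly increasing, tends to $-\beta$ as $t\downarrow0$, and is positive at $t=1$. Its unique zero $\eta$ is both the solution of (8) and the minimizer of $\Psi$. The ratio of $\Phi/n=\mathcal V+\beta_nh$ to $\Psi$ lies between $1$ and $\beta_n/\beta$, so $\phi/n\to\Psi(\eta)$.

Applying Jensen's inequality to (2) gives

$$
(1-1/N)\phi-2-\log N\ \le\ \mathbb E[F_b]\ \le\ \phi+1+\tfrac12\log N.\tag{10}
$$

Applying Markov's inequality to (2) gives, for $\varepsilon>0$,

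$$
\mathbb P\big[F_b\notin[(1-1/N)\phi-n\varepsilon,\ \phi+n\varepsilon]\big]\le2e\sqrt N\,e^{-n\varepsilon/2}.\tag{11}
$$

The sum $F_a$ has mean $n\Theta$ and variance $\frac2N\sum_ia_i^2\le2n/N$. By Chebyshev's inequality,

$$
\mathbb P\big[|F_a-n\Theta|>n\varepsilon\big]\le\frac2{nN\varepsilon^2}.\tag{12}
$$

Finally, $\log\det(\mathbf I+\boldsymbol\Lambda)=n\Delta_c$ and $\bar F_\infty=\frac12(\Theta-\Psi(\eta)+\Delta_c)$. Thus (6) and (10) give convergence of the mean. The bounds (11) and (12) are summable, so the Borel–Cantelli lemma gives $F_a/n\to\Theta$, $F_b/n\to\Psi(\eta)$, and $F/n\to\bar F_\infty$ almost surely. This holds however the training sets of different sizes are coupled. ∎

In [4] the limit is written in terms of unordered eigenvalues, and (9) is given as its expectation. Those eigenvalue terms stand for the spectral averages $F_a/n$ and $F_b/n$, whose limits were just found.

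*Remark 1.* The number $\eta$ is also the limit of $\frac1N\operatorname{tr}(\mathbf I+\mathbf Z^{\mathsf T}\boldsymbol\Lambda\mathbf Z)^{-1}$, that is, the $\eta$-transform named in [4]. Indeed, $u_n(s)=\frac1n\log\det(\mathbf I+e^s\mathbf Z^{\mathsf T}\boldsymbol\Lambda\mathbf Z)$ is convex, so $su_n'(0)\le u_n(s)-u_n(0)$. Apply the limit of $F_b/n$ with $e^s\boldsymbol\Lambda_0$ in place of $\boldsymbol\Lambda_0$, and bound the resulting minimum by the value at $t=\eta$. Almost surely, for every rational $s$,

$$
\limsup_n\,su_n'(0)\le\mathcal V(e^s\eta)-\mathcal V(\eta)=s\beta(1-\eta)+O(s^2).
$$

Letting $s\to0$ from both sides gives $u_n'(0)\to\beta(1-\eta)$. The claim follows because $nu_n'(0)=N-\operatorname{tr}(\mathbf I+\mathbf Z^{\mathsf T}\boldsymbol\Lambda\mathbf Z)^{-1}$.

## V. Variance of the Asymptotic Data Integrity

The same two moments determine the variance, once they are evaluated more precisely. Limits of this kind are usually derived from the central limit theorem of [17]. Assume (7), and put

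$$
a=\frac T{1+T},\qquad p=\frac{\eta T}{1+\eta T},\qquad q=\frac{\mathbb E[p^2]}\beta.
$$

By (8), $q\le\mathbb E[p]/\beta=1-\eta<1$.

**Lemma 2.** *Both $e^{-\phi}\,\mathbb E[D]$ and $e^{\phi/2}\,\mathbb E[D^{-1/2}]$ converge to $(1-q)^{-1/2}$.*

*Proof.* The minimizer $\eta_n$ of $\Phi$ solves (8) with $\beta_n$ in place of $\beta$, so $\eta_n\to\eta$ by monotonicity. With $p_i=\eta_n\lambda_i/(1+\eta_n\lambda_i)$, we have $\sum_ip_i=N(1-\eta_n)$ and $\frac1N\sum_ip_i^2\to q$. Define the entire function

$$
Q(z)=e^{\Phi(\eta_ne^z)-\phi}=e^{N\eta_n(e^z-1)-Nz}\prod_i(1-p_i+p_ie^z).
$$

By Cauchy's formula in (4) and a change of variable in (5),

$$
e^{-\phi}\mathbb E[D]=\frac{b_N}{2\pi}\int_{-\pi}^{\pi}Q(\mathrm i\theta)\,d\theta,\qquad e^{\phi/2}\mathbb E[D^{-1/2}]=c_N\int_{\mathbb R}Q(x)^{-1/2}dx.
$$

For $|z|\le\frac12$, Taylor expansion gives $\log Q(z)=\frac12(N-\sum_ip_i^2)z^2+O(N|z|^3)$. Hence $Q(z/\sqrt N)\to e^{(1-q)z^2/2}$ for each $z$.

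For domination, the bounds $|1-p_i+p_ie^{\mathrm i\theta}|\le1$ and $1-p_i+p_ie^x\ge e^{p_ix}$ give

$$
|Q(\mathrm i\theta)|\le e^{-2N\eta_n\theta^2/\pi^2}\quad(|\theta|\le\pi),\qquad Q(x)\ge e^{N\eta_n(e^x-1-x)}\quad(x\in\mathbb R).
$$

In addition, $N(e^{x/\sqrt N}-1-x/\sqrt N)\ge x^2\int_0^1(1-u)e^{-u|x|}du\ge|x|-1$. Rescale both integrals by $\sqrt N$ and apply dominated convergence, using $b_N\sim\sqrt{2\pi N}$ and $c_N\sim\sqrt{N/(4\pi)}$. ∎

The next lemma is a variant of Chatterjee's second order Poincaré argument [18]. It uses two standard facts about independent standard Gaussian vectors $G,G'$. First, a $K$-Lipschitz function of $G$ has variance at most $K^2$. Second, for smooth $f,g$ with square integrable gradients [19],

$$
\operatorname{cov}(g(G),f(G))=\int_0^1\mathbb E\langle\nabla g(G),\nabla f(G_u)\rangle\,du,\qquad G_u=uG+\sqrt{1-u^2}\,G'.\tag{13}
$$

**Lemma 3.** *Let $f$ be smooth with $\|\nabla f\|\le K_1$ and $\|\nabla^2f\|_{\rm op}\le K_2$. Let $X=f(G)-\mathbb E[f(G)]$ and $v=\operatorname{var}[X]$. For $|s|\le1$,*

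$$
\big|\log\mathbb E[e^{sX}]-vs^2/2\big|\le K_1K_2e^{K_1^2}.
$$

*Proof.* Put $M(s)=\mathbb E[e^{sX}]$ and $\tau=\int_0^1\langle\nabla f(G),\nabla f(G_u)\rangle du$. By (13), $\mathbb E[\tau]=v$ and $M'(s)=s\,\mathbb E[\tau e^{sX}]$. Since $|\tau|\le K_1^2$, this gives $M(s)\le e^{K_1^2s^2/2}$ for all real $s$. As $\tau$ is $2K_1K_2$-Lipschitz in $(G,G')$, the Cauchy–Schwarz inequality yields, for $|s|\le1$,

$$
|M'(s)-svM(s)|\le|s|\sqrt{\operatorname{var}[\tau]\,M(2s)}\le2|s|K_1K_2e^{K_1^2}.
$$

Divide by $M(s)\ge1$ and integrate. ∎

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$
\operatorname{var}[F_a]\to v_a=\frac2\beta\mathbb E[a^2],\qquad \operatorname{var}[F_b]\to v_b=-2\log(1-q),\qquad \operatorname{cov}(F_a,F_b)\to\frac2\beta\mathbb E[ap].
$$

*Consequently,*

$$
\tfrac14\big(\sqrt{v_a}-\sqrt{v_b}\big)^2\ \le\ \lim\operatorname{var}[F]=\frac{v_a+v_b}4-\frac{\mathbb E[ap]}\beta\ \le\ \tfrac14(v_a+v_b).\tag{14}
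$$

*Proof.* The first limit follows from $\operatorname{var}[F_a]=\frac2N\sum_ia_i^2$.

For the second, write $F_b=\log\det(\mathbf I+\mathbf B^{\mathsf T}\mathbf B)$, where $\mathbf B=\boldsymbol\Lambda^{1/2}\mathbf G/\sqrt N$ and $\mathbf G=\sqrt N\mathbf Z$. Let $\mathbf R=(\mathbf I+\mathbf B^{\mathsf T}\mathbf B)^{-1}$. The gradient in $\mathbf B$ is $2\mathbf{BR}$. Its singular values are at most $1$, so its Frobenius norm is at most $\sqrt N$. The second derivative in a direction $\mathbf E$ is

$$
2\operatorname{tr}(\mathbf R\mathbf E^{\mathsf T}\mathbf E)-\big\|\mathbf R^{1/2}(\mathbf B^{\mathsf T}\mathbf E+\mathbf E^{\mathsf T}\mathbf B)\mathbf R^{1/2}\big\|_{\rm F}^2.
$$

Its absolute value is at most $4\|\mathbf E\|_{\rm F}^2$, because $\mathbf R$ and $\mathbf B\mathbf R^{1/2}$ are contractions. Thus Lemma 3 applies to $F_b$ as a function of $\mathbf G$, with $K_1=\sqrt{\lambda_{\max}}$ and $K_2=4\lambda_{\max}/N\to0$.

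Set $\mu_n=\mathbb E[F_b]-\phi$ and $w_n=\operatorname{var}[F_b]$. Taking $s=1$ and $s=-\frac12$ and comparing with Lemma 2,

$$
\mu_n+\frac{w_n}2\to-\tfrac12\log(1-q),\qquad -\frac{\mu_n}2+\frac{w_n}8\to-\tfrac12\log(1-q).
$$

Eliminating $\mu_n$ gives $w_n\to-2\log(1-q)$.

For the covariance, let $g_n(s)$ be the value of $\mathbb E[F_b]$ when each $\lambda_i$ is replaced by $\lambda_ie^{sa_i}$. This replacement is equivalent to multiplying the variance of row $i$ of $\mathbf Z$ by $e^{sa_i}$. Differentiating the Gaussian density therefore gives $g_n'(0)=\frac N2\operatorname{cov}(F_a,F_b)$.

By (3), $g_n$ is an expected logarithm of a sum of exponentials in $s$, so it is convex. The modified spectrum still has the form (7). As in Remark 1, convexity and (10) give

$$
\limsup_n\frac{s\,g_n'(0)}n\le\mathbb E\Big[\log\frac{1+\eta Te^{sa}}{1+\eta T}\Big]=s\,\mathbb E[ap]+O(s^2).
$$

Letting $s\to0$ from both sides shows that $g_n'(0)/n\to\mathbb E[ap]$, which is the third limit.

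The equality in (14) now follows from (6). The lower bound is the Cauchy–Schwarz inequality, and the upper bound holds because $\mathbb E[ap]\ge0$. ∎

The two inequalities in (14) are those of [4, Theorem 7], with one change. The value printed there for $v_b$ is $-\log(1-\mathbb E[p]/\beta)$. It lacks the square on $p$ and the factor $2$ that belongs to real matrices. The next section shows that a correction is necessary.

## VI. Numerical Example

Take $T\equiv\lambda$ and $\beta=10$, and let $\lambda\to\infty$ in the limiting formulas. Then $a\to1$, $p\to1$, $\eta\to0.9$, and $q\to0.1$.

By (9), the cost per state variable tends to $-\frac92\log\frac{10}9+1\approx0.526$, compared with $0.5$ for an attacker who knows $\boldsymbol\Sigma_{XX}$. By (14), the limiting variance tends to

$$
\tfrac14(0.2-2\log0.9)-0.1\approx0.00268.
$$

The lower bound computed from the value of $v_b$ printed in [4] tends to

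$$
\tfrac14\big(\sqrt{0.2}-\sqrt{-\log0.9}\big)^2\approx0.00376.
$$

That bound therefore fails as printed for all sufficiently large $\lambda$. The ergodic formula of [4] is unaffected.

## VII. Conclusion

For Gaussian training data in the regime of [4], the asymptotic cost of a learned stealth attack follows from two moments of one determinant. One is the constant term of $e^{\Phi}$ and the other is an integral of $e^{-\Phi/2}$, up to explicit factors, so the minimum of $\Phi$ controls both. The same identities give bounds on the mean cost for every finite dimension and sample size. Combined with a Gaussian covariance estimate, they also give the exact limiting variance.

## References

[1] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," in *Proc. ACM CCS*, 2009.

[2] K. Sun, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Stealth attacks on the smart grid," *IEEE Trans. Smart Grid*, 2020, arXiv:1808.04184.

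[3] K. Sun, I. Esnaola, A. M. Tulino, and H. V. Poor, "Learning requirements for stealth attacks," arXiv:1902.08222, 2019.

[4] K. Sun, I. Esnaola, A. M. Tulino, and H. V. Poor, "Asymptotic learning requirements for stealth attacks on linearized state estimation," arXiv:2112.14698, 2021.

[5] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.

[6] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sbornik*, 1967.

[7] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, 1995.

[8] P. Yaskov, "A short proof of the Marchenko–Pastur theorem," arXiv:1506.04922, 2015.

[9] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim, and L. Pastur, "A new approach for capacity analysis of large dimensional multi-antenna channels," arXiv:cs/0612076, 2006.

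[10] A. Montanari and B. Saeed, "Variational formulas for the spectrum of block Wishart matrices," arXiv:2606.27774, 2026.

[11] A. Grant, "Rayleigh fading multi-antenna channels," *EURASIP J. Appl. Signal Process.*, 2002.

[12] Q. T. Zhang, X. W. Cui, and X. M. Li, "Very tight capacity bounds for MIMO-correlated Rayleigh-fading channels," *IEEE Trans. Wireless Commun.*, 2005.

[13] S. Friedland, B. Rider, and O. Zeitouni, "Concentration of permanent estimators for certain large matrices," *Ann. Appl. Probab.*, 2004.

[14] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "Backing off from infinity: Performance bounds via concentration of spectral measure for random MIMO channels," arXiv:1312.2574, 2013.

[15] Y. V. Fyodorov, "Negative moments of characteristic polynomials of random matrices: Ingham–Siegel integral as an alternative to Hubbard–Stratonovich transformation," arXiv:math-ph/0106006, 2001.

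[16] A. L. Moustakas, S. H. Simon, and A. M. Sengupta, "MIMO capacity through correlated channels in the presence of correlated interferers and noise: A (not so) large $N$ analysis," *IEEE Trans. Inf. Theory*, 2003.

[17] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, 2004.

[18] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, 2009.

[19] S. G. Bobkov, F. Götze, and C. Houdré, "On Gaussian and Bernoulli covariance representations," *Bernoulli*, 2001.
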